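# Gradient descent follows the regularization path at every stopping time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent stopped after $t$ steps is commonly identified with $\ell_2$ regularization of weight proportional to $1/t$. For non-quadratic losses without strong convexity, the published comparisons of the two paths are either asymptotic or bound their distance only by a constant fraction of their norm.

We prove a comparison that holds at every stopping time, on every dataset and in every dimension, for a class of losses that includes the logistic, cross-entropy and polynomially-tailed losses. The predictions of the iterate and of the regularized solution differ by at most $K$ times the change caused by doubling the regularization weight. The factor $K$ depends only on the loss and on the norm $B$ of the regularized solution. Its best value is $e^{\Theta(B)}$ for the logistic loss, but at most $e^{O(\ln^3B)}$ for polynomial tails. We also identify the relationship to first order: once the norm has settled, and up to an unavoidable term of order $1/t$, the regularized solution is a geometric average of the iterates. In standard nonparametric problems, this average and the regularized solution therefore have the same excess risk to leading order.

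## 1 Introduction

Overfitting can be controlled by penalizing the training objective or by stopping the optimizer early. The two are often treated as interchangeable, with $t$ gradient steps of size $\eta$ standing in for an $\ell_2$ penalty of weight $1/(\eta t)$. For least squares, closed-form expressions justify this (Yao et al., 2007; Ali et al., 2019).

For classification losses, the precise results concern late stopping. With exponential tails and separable data, both procedures find the maximum-margin direction (Rosset et al., 2004; Soudry et al., 2018). Ji et al. (2020) showed that their limiting directions agree for general convex decreasing losses, and asked what happens under early stopping. That case matters for noisy data, where a good stopping time grows with the sample size while the norm of the predictor stays bounded. We therefore study the following question:

> *At a given finite time, and for a general loss, how far is the gradient descent iterate from the regularized solution?*

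Least squares suggests the form of an answer. Consider an eigendirection of the Hessian, and let $x$ be $\eta t$ times its eigenvalue. Gradient descent covers about a fraction $1-e^{-x}$ of the way to the minimizer, and the regularized solution covers $x/(1+x)$. These fractions are different, but they are linked in two ways. Their difference is at most $1.152\,x/(1+x)^2$, a multiple of the *speed* of the regularized solution with respect to $\ln t$. Also, the second is a Laplace transform of the first: $x/(1+x)=\int_0^\infty e^{-s}(1-e^{-sx})\,ds$.

For other losses there is no common eigenbasis. Gradient descent begins where the Hessian is different, and its first steps displace it in slow directions in a way that the regularized solution never sees. We show that both links nevertheless survive.

### 1.1 Contributions

Let $\mathcal R(w)=\frac1n\sum_{i=1}^n\ell(y_i\langle w,x_i\rangle)$, where $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. The two paths are
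$$
w_0=0,\quad w_{k+1}=w_k-\eta\nabla\mathcal R(w_k),\qquad\qquad \bar w(\tau)=\arg\min_w\ \mathcal R(w)+\frac{\|w\|^2}{2\eta\tau}. \tag{1}
$$
Predictions are compared in the norm $\|v\|_n^2=\frac1n\sum_i\langle v,x_i\rangle^2$. The discrete Laplace transform of the iterates is
$$
\tilde w_t=\sum_{k\ge0}\pi_kw_k,\qquad \pi_k=\frac1{1+t}\Big(\frac t{1+t}\Big)^k. \tag{2}
$$

**Theorem 1 (Summary of Theorems 4 and 6).** *Suppose that $0<\ell''\le1/\eta$ and that $\ln\ell''$ is Lipschitz. Fix $t\ge1$ and let $B=\|\bar w(t)\|$. There is a factor $K=e^{O(1+B)}$, depending only on $\ell$ and $B$, such that*
$$
\|w_t-\bar w(t)\|_n\le K\,\|\bar w(t)-\bar w(t/2)\|_n .
$$
*Suppose also that $t\ge16$, that $s$ is an integer in $[1,t/2]$, and that $\delta:=(B^2-\|\bar w(s)\|^2)^{1/2}\le1/K$. Then*
$$
\|\tilde w_t-\bar w(t)\|_n\le K\delta\,\|\bar w(t)-\bar w(t/2)\|_n+\frac Kt\sqrt{\frac s\eta}.
$$
*For the polynomially-tailed losses of Remark 2, one can take $K=e^{O(\ln^3(2+B))}$.*

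The first inequality says that replacing the penalty by early stopping matters no more, up to $K$, than misjudging the penalty by a factor of two. The second says that averaging removes even this discrepancy, apart from a term of order $1/t$. Neither involves a statistical model, a margin, a condition number, the dimension or the sample size.

Section 2 proves the first inequality for general convex functions with stable Hessians. Its main ingredient is a bound on how quickly gradient descent forgets its starting point.

Section 3 proves the second inequality. It also shows when the sharp least-squares constant $1.152$ reappears for general losses, and deduces that averaging and regularization are statistically equivalent.

Section 4 gives lower bounds. For the logistic loss, $K$ must be exponential in $B$. Polynomial tails therefore follow the regularization path much more faithfully in the worst case, although Ji et al. (2020) showed that they can give worse margins. For the squared hinge loss, no finite $K$ works.

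Section 5 discusses limitations and open problems.

### 1.2 Related work

The closest finite-time result is due to Wu et al. (2025). They prove $\|w_t-\bar w(t)\|\le\|w_t\|/\sqrt2$ for every smooth convex objective. This bound does not shrink as the paths converge, whereas ours does. Suggala et al. (2018) compare the paths using strong convexity of the objective, and show that without it the paths can have different limits. Paik et al. (2025) prove parallel risk bounds for the two procedures. They observe that the paths are strikingly similar in experiments, and note that their theory does not compare the paths directly.

For least squares, Ali et al. (2019) and Wu et al. (2026) compare the two risks instance by instance. The equivalence of geometric averaging and ridge regression for quadratics is due to Neu and Rosasco (2018). Wu et al. (2020) extend it to other optimizers and give approximate statements under strong convexity. For other losses, statistical rates have been derived separately for early stopping (Lin et al., 2016; Wei et al., 2017) and for regularization (Marteau-Ferey et al., 2019).

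Several tools below have earlier sources. The curvature assumption is a form of generalized self-concordance (Bach, 2010) or Hessian stability (Karimireddy et al., 2018). The splitting of $\bar w(t)$ is an approximate source condition (Hofmann, 2006). Lemma 5 is a global analogue of the rates of Hanke et al. (1995) for the nonlinear Landweber iteration, which require a small initial error. Its proof compares with reflected iterates, an idea Bruck (1975) used for even convex functions.

## 2 Gradient descent stays within one doubling of the regularization path

The argument does not use the form of the empirical risk. Let $f:\mathbb R^d\to\mathbb R$ be convex and twice continuously differentiable. We absorb the step size into $f$, so that (1) corresponds to $f=\eta\mathcal R$, and
$$
w_0=0,\qquad w_{k+1}=w_k-\nabla f(w_k),\qquad \bar w(\tau)=-\tau\nabla f(\bar w(\tau)).
$$
Throughout we assume that, for all $w$ and $w'$,
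$$
\nabla^2f(w)\preceq I,\qquad \nabla^2f(w')\preceq\kappa(\|w-w'\|)\,\nabla^2f(w). \tag{3}
$$
Here $\kappa$ has one of two forms, with $p\ge1$, and each form fixes the meaning of the symbol $K$:

| Case | $\kappa(r)$ | $K$ |
|---|---|---|
| exponential | $e^{pr}$ | $\exp(C(1+B))$ |
| polynomial | $(1+r)^p$ | $\exp(C\ln^3(2+B))$ |

The constant $C$ depends only on $p$ and may increase from one occurrence to the next.

**Remark 2.** The function $\eta\mathcal R$ satisfies (3) if $0<\ell''\le1/\eta$ and $\ell''(z')\le\kappa(|z-z'|)\,\ell''(z)$.

- The logistic loss belongs to the exponential case with $p=1$. The multiclass cross-entropy risk belongs to it with $p=2$.
- By a *polynomially-tailed loss* we mean $(1+z)^{-\nu}$ on $z\ge0$, with $\nu>0$, continued to $z<0$ by its second-order Taylor polynomial. It belongs to the polynomial case with $p=\nu+2$.
- Theorem 4 also covers any loss with $\ell''>0$ and $\ln\ell''$ locally Lipschitz, such as $e^{-z}$, provided $\eta\ell''\le1$ on $[-3B,3B]$. Freeze $\ell''$ outside that interval, and let $p$ bound the Lipschitz constant of $\ln\ell''$ on it. Neither path changes up to time $t$, since both stay in the ball of radius $3B$ (Appendix A).

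Write $\|v\|_M^2=\langle v,Mv\rangle$. For a fixed $t$, define
$$
B=\|\bar w(t)\|,\qquad H=\nabla^2f(\bar w(t)),\qquad b=(I+tH)^{-1}\bar w(t),\qquad \rho=\|b\|_H .
$$
Differentiating the optimality condition gives $b=t\,\bar w'(t)$. Thus $\rho$ is the speed of the regularization path in logarithmic time, measured in the local norm.

**Lemma 3.** *For real $0<\tau\le t$:*

1. $\|\bar w(t)-\bar w(\tau)\|^2\le\|\bar w(t)\|^2-\|\bar w(\tau)\|^2$;
2. $\rho/K\le\|\bar w(t)-\bar w(t/2)\|_H\le K\rho$;
3. $\|b\|^2+t\rho^2\le K\big(\|\bar w(t)\|^2-\|\bar w(t/2)\|^2\big)$.

**Theorem 4.** *Under (3), for every integer $t\ge1$,*
$$
\|w_t-\bar w(t)\|_{H+I/t}\le K\rho .
$$

For $f=\eta\mathcal R$, the forms $\|\cdot\|_H^2$ and $\eta\ell''(0)\|\cdot\|_n^2$ agree within a factor $\kappa(B)$. So Theorem 4 and Lemma 3(2) give the first inequality of Theorem 1.

The proof is in Appendix A, and we outline it here. Split $\bar w(t)=a+b$ with $a=tHb$. The line $k\mapsto a+(k/t)b$ is tangent to the regularization path at time $t$. It satisfies the gradient descent recursion up to errors of size $K\rho$, which an energy estimate controls. However, the line starts at $a$, while gradient descent starts at $0$. Since $\|a\|_{H^{-1}}=t\rho$, the next lemma shows that this mismatch decays at the required rate.

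**Lemma 5.** *Let $F$ satisfy (3), with $F(0)=0$, $\nabla F(0)=0$ and $A=\nabla^2F(0)\succ0$. Let $z_{k+1}=z_k-\nabla F(z_k)$, where $\|z_0\|\le B$, and put $N=\|z_0\|_{A^{-1}}$. Then for all $k\ge0$,*
$$
\|z_k\|_{A^{-1}}\le KN,\qquad k\|z_k\|^2\le KN^2,\qquad \sum_{j\ge k}\|\nabla F(z_j)-Az_j\|_{A^{-1}}\le K\|z_k\|N .
$$

For a quadratic, $\|z_k\|_{A^{-1}}$ is nonincreasing. In general it can grow, and the growth is controlled by the time needed to halve $\|z_k\|$.

In the exponential case, we bound this time by comparing each iterate with a small negative multiple of a sum of later iterates. In the polynomial case, we show that an iterate which does not shrink must keep turning through nearly right angles, and that gradient descent can afford only a few such turns.

## 3 The regularization path is the Laplace transform of gradient descent

Theorem 4 bounds the size of the gap between the paths. The next result identifies its leading term. For integers $t\ge16$ and $1\le s\le t/2$, define
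$$
\delta=\big(\|\bar w(t)\|^2-\|\bar w(s)\|^2\big)^{1/2},\qquad c_\star=\sup_{x>0}\frac{1+x}{x}\big(1-(1+x)e^{-x}\big)\approx1.152 .
$$
One should think of $s$ as a burn-in time after which the norm changes little.

**Theorem 6.** *Under (3), there is a factor $K$ with the following properties.*

1. *If $K\delta\le1$, then*
$$\|\tilde w_t-\bar w(t)\|_{H+I/t}\le K\big(\delta\rho+\sqrt s/t\big).$$
2. *Suppose that $\rho>0$ and that $\varepsilon:=\delta+\sqrt s/(t\rho)$ satisfies $K\varepsilon\le1$. Let $q$ be the second-order Taylor polynomial of $f$ at $a=\bar w(t)-b$. Let $v_t$ and $\bar v(t)$ be the gradient descent iterate and the regularized solution for $q$. Then*
$$
\|w_t-v_t\|_H+\|\bar w(t)-\bar v(t)\|_H\le K\varepsilon^{1/3}\rho,\qquad \|w_t-\bar w(t)\|_H\le(c_\star+K\varepsilon^{1/3})\,\rho .
$$

Thus, for bounded $B$ and $\varepsilon\to0$, the large factor in Theorem 4 disappears. Both paths then behave as in one common least-squares problem.

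The starting point is an exact identity. Summing $\nabla f(w_k)=w_k-w_{k+1}$ by parts gives
$$
\tilde w_t=-t\sum_{k\ge0}\pi_k\nabla f(w_k). \tag{4}
$$
This is the optimality condition for $\bar w(t)$, with the average and the gradient interchanged. The cost of the interchange is the accumulated error of the quadratic model, which the last bound of Lemma 5 controls. Appendix B gives the details.

### 3.1 What does this imply for the test error?

Let the examples be drawn independently from a fixed distribution, with $x$ in the unit ball of a separable Hilbert space. Both paths lie in the span of the sample, so the preceding theorems apply.

Assume that $\ell$ and $\eta$ are as in Theorem 1 and that the population risk attains its minimum. Let $w^*$ be the minimizer of least norm, $\mathcal E$ the excess population risk, and $\Sigma=\mathbb E[x\otimes x]\neq0$.

**Corollary 7.** *Let $t_n\to\infty$ be integers with $t_n=O(n/\ln n)$, and let $r_n\ge\sqrt{\ln n/n}$ satisfy $t_nr_n\to\infty$. Suppose that $\|\bar w(t_n)-w^*\|\to0$ in probability and that $\mathcal E(\bar w(t_n))+\mathcal E(\bar w(t_n/2))=O_P(r_n^2)$. Then*
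$$
\|\tilde w_{t_n}-\bar w(t_n)\|_\Sigma=o_P(r_n),\qquad \mathcal E(\tilde w_{t_n})=\mathcal E(\bar w(t_n))+o_P(r_n^2).
$$
*The hypotheses hold for large $n$ under the usual source and capacity conditions: $w^*\in\operatorname{range}\Sigma^{\zeta}$ with $0<\zeta<1/2$, and $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}=O(\lambda^{-1/\alpha})$ with $\alpha\ge1$. In that case take $t_n\asymp n^{\alpha/(1+\alpha+2\alpha\zeta)}$ and $r_n^2=t_n^{-1-2\zeta}$.*

The last choice is the optimal rate for regularized risk minimization (Marteau-Ferey et al., 2019). The corollary matches the leading constant of the excess risk as well as its rate, and it does not require a well-specified model.

## 4 What cannot be improved

For the logistic loss, the exponential dependence on $B$ is necessary, even if the stopping time may be chosen freely.

**Proposition 8.** *Take the logistic loss and $\eta=1$. There are four-point datasets in $\mathbb R^2$ and times $t$, with $B=\|\bar w(t)\|$ arbitrarily large, such that for every $k\ge0$,*
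$$
\|w_k-\bar w(t)\|_n\ge e^{B/9}\,\|\bar w(t)-\bar w(t/2)\|_n,\qquad \|w_k-\bar w(t)\|_{H+I/t}\ge e^{B/9}\rho .
$$

In these datasets, one example has a large margin under $\bar w(t)$ and is nearly invisible to it. The same example pushes gradient descent sideways on its first step. The remaining features of the theorems are also needed.

**Proposition 9.**

1. *For the squared hinge loss, there is a dataset on which $\bar w(t)$ is bounded and $\|w_t-\bar w(t)\|_n/\|\bar w(t)-\bar w(t/2)\|_n\to\infty$.*
2. *The term $\sqrt s/t$ cannot be deleted from Theorem 6(1), even for the logistic loss in one dimension.*
3. *The constant $c_\star$ in Theorem 6(2) cannot be decreased.*

Both propositions are proved in Appendix C.

## 5 Concluding remarks and open problems

For losses with stable curvature, the distance from gradient descent to the regularization path is bounded by the speed of that path. Once the norm has settled, the two paths are related to first order by a Laplace transform.

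These results complement those of Ji et al. (2020) and do not contain them. They are informative when $t$ is large and $B$ is moderate, as at a good stopping time on noisy data. On separable data with $t\to\infty$, the factor $K$ grows too fast to recover directional convergence. We have also not optimized the constant $C$, which is very large.

Two questions remain open. Can $K$ be taken polynomial in $B$ for polynomial tails? And is there a comparable pathwise bound for step sizes so large that the risk is not monotone?

## Appendix A: Omitted proofs from Section 2

We may assume that all Hessians are positive definite. Indeed, $(1-\theta)f+\theta\|\cdot\|^2/2$ satisfies (3), and every quantity in Lemma 3 and Theorems 4 and 6 is continuous as $\theta\to0$. For $\tilde w_t$, continuity follows from $\|w_k\|\le k\|\nabla f(0)\|$ and dominated convergence.

Let $G(u,v)=\int_0^1\nabla^2f(u+\theta(v-u))\,d\theta$, so that $\nabla f(v)-\nabla f(u)=G(u,v)(v-u)$. Write $G\sim_cA$ if $A/c\preceq G\preceq cA$, and let $[v]_A=\|(I+tA)^{-1}v\|_A$. If $G\sim_cA$, then $G^{-1}\sim_cA^{-1}$ and
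$$
\|Gv\|_{A^{-1}}\le c\|v\|_A,\qquad \|(G-A)v\|_{A^{-1}}\le(c-1)\|v\|_A,\qquad [v]_G^2\le c\,[v]_A^2 . \tag{5}
$$
The first two bounds hold because $A^{-1/2}GA^{-1/2}$ has spectrum in $[1/c,c]$. The third holds because $[v]_A^2=\langle v,(A^{-1}+2tI+t^2A)^{-1}v\rangle$.

In both cases of (3), $\kappa(r)\le e^{pr}$ and $\kappa(r)-1\le pr\kappa(r)$. Finally, if $0\preceq G\preceq I$, then expanding the square and using $G^2\preceq G$ gives
$$
\|u-G(u-v)\|^2\le\|u\|^2-\|u\|_G^2+\|v\|_G^2 . \tag{6}
$$

**Proof of Lemma 3.** Let $D=\bar w(t)-\bar w(\tau)$ and $G=G(\bar w(\tau),\bar w(t))$. The two optimality conditions give $(I+tG)D=(t/\tau-1)\bar w(\tau)$. Hence $\langle D,\bar w(\tau)\rangle\ge0$, which is part 1.

Now take $\tau=t/2$. Then $D=(2I+tG)^{-1}\bar w(t)$, and $G\sim_KH$ by part 1. So $\|D\|_G$ is within a factor $2$ of $[\bar w(t)]_G$. Since $\rho=[\bar w(t)]_H$, part 2 follows from (5).

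For part 3,
$$
\|\bar w(t)\|^2-\|\bar w(t/2)\|^2=2\langle\bar w(t),D\rangle-\|D\|^2\ge\langle\bar w(t),D\rangle\ge\langle\bar w(t),b\rangle/K,
$$
and $\langle\bar w(t),b\rangle=\|b\|^2+t\rho^2$. ∎

We next collect some estimates in the setting of Lemma 5. Let $R=\|z_0\|>0$, $Q=2+pR$, $g_j=\nabla F(z_j)$ and $D_j=\langle g_j,z_j\rangle$.

By (6) with $v=0$, we have $\|z_{j+1}\|^2\le\|z_j\|^2-D_j$. So the norms are nonincreasing and $\sum_jD_j\le R^2$. Convexity and Taylor's formula give
$$
D_j\ge F(z_j)\ge\|z_j\|_A^2\int_0^1(1-\theta)e^{-pR\theta}\,d\theta\ge\|z_j\|_A^2/Q, \tag{7}
$$
where the last step uses $e^{-\theta}\ge1-\theta$. Smoothness gives $F(z_j)-F(z_{j+1})\ge\|g_j\|^2/2$. Combining these facts with $\sum_jF(z_j)\le R^2$,
$$
\sum_j\|z_j\|_A^2\le QR^2,\qquad k\|z_k\|_A^2\le QR^2,\qquad \sum_j(j+1)\|g_j\|^2\le2R^2 . \tag{8}
$$

Put $r_j=g_j-Az_j$, so that $z_{j+1}=(I-A)z_j-r_j$. The map $I-A$ is nonexpansive in $\|\cdot\|_{A^{-1}}$. Together with (5), (8) and Cauchy–Schwarz, this gives
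$$
\|z_k\|_{A^{-1}}\le N+\sum_{j<k}\|r_j\|_{A^{-1}},\qquad \sum_{j<k}\|r_j\|_{A^{-1}}\le pR^2\kappa(R)\sqrt{Qk}. \tag{9}
$$

**Lemma 10.** *Let $E(R)=C(1+R)$ in the exponential case and $E(R)=C\ln^2(2+R)$ in the polynomial case. Then $\|z_k\|\le R/2$ for some $k\le e^{E(R)}N^2/R^2$.*

**Proof.** Since $A\preceq I$, we have $N\ge R$. So $\tau:=\lceil N^2/R^2\rceil\le2N^2/R^2$.

*Exponential case.* Let $m=\lceil328Q\rceil$ and $\mu=1/(40Q)$. For $1\le i\le m$, put $k_i=4^i\tau$ and $V_i=\sum_{l=i}^mz_{k_l}$, and put $k_0=0$.

We first bound $F(-\mu V_i)$. Let $U_{-1}=0$ and $U_l=-\mu(z_{k_i}+\dots+z_{k_{i+l}})$ for $0\le l\le m-i$. With $\omega=\mu R\sqrt{Q/k_i}$, (8) gives
$$
\|U_l-U_{l-1}\|_A\le2^{-l}\omega,\qquad \|U_l\|_A\le2\omega .
$$
Also $p\|U_l\|\le(l+1)/40$. By convexity and (5),
$$
F(U_l)-F(U_{l-1})\le\langle\nabla F(U_l),U_l-U_{l-1}\rangle\le e^{(l+1)/40}\,2^{1-l}\omega^2 .
$$
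The right side sums to at most $5\omega^2$. Hence $k_iF(-\mu V_i)\le5\mu^2QR^2=\mu R^2/8$.

Next, substituting $z_{k_l}=z_0-\sum_{j<k_l}g_j$ gives
$$
\sum_{i=1}^m\|z_{k_i}\|^2=\langle z_0,V_1\rangle-\sum_{i=1}^m\ \sum_{k_{i-1}\le j<k_i}\langle g_j,V_i\rangle .
$$
The first term is at most $N\|V_1\|_A\le NR\sqrt{Q/\tau}\le QR^2$. For the others, convexity and $F\ge0$ give $-\mu\langle g_j,V_i\rangle\le F(-\mu V_i)+D_j$. Therefore
$$
m\|z_{k_m}\|^2\le QR^2+mR^2/8+40QR^2\le mR^2/4 .
$$
So $k=4^m\tau$ works.

*Polynomial case.* For $k\ge\tau$, (9) gives $\|z_k\|_{A^{-1}}\le\kappa(R)Q^{3/2}R\sqrt k$. With (8), it follows that
$$
\langle z_k,z_{k'}\rangle\le\kappa(R)Q^2R^2\sqrt{k/k'} .
$$
Let $\Lambda=\lceil64\kappa(R)^2Q^4\rceil$ and $k_i=\Lambda^i\tau$ for $i\ge0$. Then $\langle z_{k_i},z_{k_{i+1}}\rangle\le R^2/8$.

Suppose $\|z_{k_m}\|>R/2$. Then for each $0\le i<m$, Cauchy–Schwarz gives
$$
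\frac{R^2}4<\|z_{k_{i+1}}-z_{k_i}\|^2\le(\ln\Lambda)\sum_{k_i\le j<k_{i+1}}(j+1)\|g_j\|^2 .
$$
Summing over $i$ and using (8) yields $m<8\ln\Lambda$. So $k=\Lambda^{\lceil8\ln\Lambda\rceil}\tau$ works, and $\ln\Lambda\le C\ln(2+R)$. ∎

**Proof of Lemma 5.** Divide time into epochs, each ending as soon as the Euclidean norm has halved. If an iterate is zero, all later terms vanish and we stop. Let $R_i\le2^{-i}\|z_0\|$ and $N_i$ be the Euclidean norm and the $A^{-1}$-norm at the start of epoch $i$.

Apply Lemma 10 and (9) from the start of this epoch. After increasing the constant in $E$,
$$
\sum_{j\in\text{epoch }i}\|r_j\|_{A^{-1}}\le R_ie^{E(R_i)}N_i,\qquad N_{i+1}\le\big(1+R_ie^{E(R_i)}\big)N_i .
$$

The factors with $R_i\le1$ have product at most $\exp(2e^{E(1)})$. Each other factor has logarithm at most $CE(R_i)$. Since the $R_i$ decrease geometrically, these logarithms sum to at most $CB$ in the exponential case and $C\ln^3(2+B)$ in the polynomial case. Hence $N_i\le KN$ for all $i$, and
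$$
\sum_{j\ge0}\|r_j\|_{A^{-1}}\le K\|z_0\|N .
$$
With (9), this proves the first claim. Applying the same bound to the sequence started at $z_k$ proves the third.

For the second claim, (7) gives $\|z_j\|^4\le\|z_j\|_A^2\|z_j\|_{A^{-1}}^2\le KN^2D_j$. Since $\|z_{j+1}\|^2\le\|z_j\|^2-D_j$, it follows that $\|z_{j+1}\|^{-2}\ge\|z_j\|^{-2}+1/(KN^2)$. Now sum over $j<k$. ∎

**Proof of Theorem 4.** Write $\bar w=\bar w(t)$, $a=\bar w-b=tHb$ and $A=\nabla^2f(a)$. Note that $\|a\|,\|b\|\le B$. Let
$$
F(z)=f(a+z)-f(a)-\langle\nabla f(a),z\rangle,
$$
and let $(z_k)$ be gradient descent on $F$ from $z_0=-a$.

The identity $w_{k+1}-\bar w=(I-G(\bar w,w_k))(w_k-\bar w)+\bar w/t$ gives $\|w_k-\bar w\|\le2B$ for $k\le t$. So the points $\bar w$, $a$, $a+z_k$ and $w_k$, for $k\le t$, all lie in the ball of radius $3B$. Every average of Hessians over this ball is $\sim_KH$. In particular, $N=\|a\|_{A^{-1}}\le Kt\rho$.

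*Step 1: the Euclidean norm.* Define $\Delta_k$ and $u_k$ by
$$
w_k=a+z_k+\Delta_k,\qquad \Delta_k=(k/t)\,b+u_k,
$$
and let $G_k=G(a+z_k,w_k)$. Then $u_0=0$ and $\Delta_{k+1}=(I-G_k)\Delta_k-\nabla f(a)$. Moreover $-\nabla f(a)=b/t+Hb+G(a,\bar w)b$. Therefore
$$
u_{k+1}=(I-G_k)u_k+\phi_k,\qquad \phi_k=\big(H+G(a,\bar w)-(k/t)G_k\big)b .
$$
Apply (6) with $v=G_j^{-1}\phi_j$ and sum. For every $k\ge0$,
$$
\|u_k\|^2+\sum_{j<k}\|u_j\|_{G_j}^2\le\sum_{j<k}\|\phi_j\|_{G_j^{-1}}^2 . \tag{10}
$$
For $k\le t$, the right side is at most $Kk\rho^2$. With Lemma 5, this gives
$$
\|w_t-\bar w\|=\|z_t+u_t\|\le K\sqrt t\,\rho .
$$
Since $H\preceq I$, the theorem follows for $t<16$. Assume $t\ge16$ from now on.

*Step 2: the local norm.* Apply (8) from time $\lceil t/4\rceil$, and then Lemma 5, to get $\sum_{k\ge t/4}\|z_k\|_A^2\le Kt\rho^2$. Since $w_k-\bar w=z_k+u_k-(1-k/t)b$, (10) then yields
$$
\sum_{t/4\le k<t}\|w_k-\bar w\|_H^2\le Kt\rho^2 . \tag{11}
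$$

Let $\Phi(w)=f(w)-f(\bar w)+\langle b,w-\bar w\rangle/t$. Then $\nabla\Phi(\bar w)=-Hb$, so on the ball of radius $3B$,
$$
\|w-\bar w\|_H^2/K-K\rho^2\le\Phi(w)\le K\big(\|w-\bar w\|_H^2+\rho^2\big). \tag{12}
$$
Put $h_k=\nabla\Phi(w_k)$, so that $w_{k+1}=w_k-h_k+b/t$. Taylor's formula, with a weighted average $G$ of Hessians on the segment, gives
$$
\Phi(w_{k+1})-\Phi(w_k)=\langle h_k,b/t-h_k\rangle+\tfrac12\|b/t-h_k\|_G^2 .
$$
The last term is at most $\frac34\|h_k\|^2+K\rho^2/t^2$. Also $h_k=G(\bar w,w_k)(w_k-\bar w)-Hb$, so $\langle h_k,b\rangle\le K\rho\|w_k-\bar w\|_H$. Hence, for $k<t$,
$$
\Phi(w_{k+1})\le\Phi(w_k)-\tfrac14\|h_k\|^2+\frac Kt\big(\rho^2+\|w_k-\bar w\|_H^2\big).
$$

By (11), some $k_1\in[t/4,t/2]$ has $\|w_{k_1}-\bar w\|_H\le K\rho$. Sum from $k_1$ to $t-1$ and use (11) and (12):
$$
\|w_t-\bar w\|_H^2+\sum_{k_1\le k<t}\|h_k\|^2\le K\rho^2 . \tag{13}
$$
Together with Step 1, this proves the theorem. ∎

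Appendix B needs one further consequence, valid for $t\ge16$. By (13), some $k_2\in[t/2,3t/4]$ has $\|h_{k_2}\|^2\le K\rho^2/t$. We have $h_{k+1}=h_k-G(w_k,w_{k+1})(h_k-b/t)$, so (6) gives
$$
\|h_t\|^2+\sum_{k_2\le k<t}\|h_k\|_H^2\le K\rho^2/t .
$$
Consequently,
$$
t\|\nabla f(w_t)\|\le\|b\|+K\sqrt t\,\rho,\qquad \|w_t-w_k\|_H\le K\rho\sqrt{\frac{t-k}t}\quad\text{for }\tfrac{3t}4\le k\le t . \tag{14}
$$

## Appendix B: Omitted proofs from Section 3

**Proof of Theorem 6.** We keep the notation of the proof of Theorem 4.

*Step 1: localization.* Lemma 3(3) gives $\|b\|+\sqrt t\,\rho\le K\delta$. So by (10), $\|\Delta_k\|\le K\delta$ for $k\le t$.

Theorem 4 and Lemma 3(3), both applied at time $2s$, give $\|w_{2s}-\bar w(2s)\|\le K\delta$. Lemma 3(1) gives $\|\bar w(2s)-\bar w\|\le\delta$. Since $z_{2s}=w_{2s}-\bar w+b-\Delta_{2s}$, we get $\|z_k\|\le K\delta$ for all $k\ge2s$.

Gradient norms are nonincreasing, because $\nabla f(w_{k+1})=(I-G(w_k,w_{k+1}))\nabla f(w_k)$. So (14) gives $\|w_k-w_t\|\le K\delta k/t$ for $k\ge t$. Thus there is a fixed factor $K_0$, of the same form as $K$, such that for every integer $m\ge1$,
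$$
\max\{\|z_k\|,\|w_k-a\|\}\le K_0\delta m\qquad\text{for }2s\le k<mt .
$$
We require $pK_0\delta\le1/10$. In this range of $k$, we then have $G_k\sim_cA$ with $c\le e^{m/10}$ and $c-1\le K\delta me^{m/10}$.

*Step 2: the error of the quadratic model.* Let
$$
e_k=\nabla f(w_k)-\nabla q(w_k)=\big(\nabla F(z_k)-Az_k\big)+(G_k-A)\Delta_k .
$$
For the first term, use (9) before time $2s$ and Lemma 5 afterwards. Its $A^{-1}$-norms sum to at most $K(\sqrt s+\delta t\rho)$.

For the second term, (10) shows that the times $k<2s$ contribute at most $Ks\rho$. This is at most $K\sqrt s$, because $t\rho^2\le\langle\bar w,b\rangle\le B^2$.

For all $k<mt$, we have $G_k\sim_{Ke^{m/10}}A$, and hence $\|\phi_k\|^2_{G_k^{-1}}\le Km^2e^{m/10}\rho^2$. By (10) and Cauchy–Schwarz,
$$
\sum_{k<mt}\|\Delta_k\|_A\le Km^2e^{m/10}\,t\rho .
$$
Combining these bounds with Step 1 and (5),
$$
\sum_{k<mt}\|e_k\|_{A^{-1}}\le Km^3e^{m/5}\big(\sqrt s+\delta t\rho\big). \tag{15}
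$$

*Step 3: part 1.* For $k\ge(m-1)t$ we have $\pi_k\le2^{1-m}/t$. Since $e^{1/5}<2$, summing (15) over $m$ gives
$$
\sum_k\pi_k\|e_k\|_{A^{-1}}\le K(\delta\rho+\sqrt s/t).
$$
Write $\bar v=\bar v(t)$. For any $v$, we have $(A+I/t)(v-\bar v)=\nabla q(v)+v/t$. By (4) and the optimality of $\bar w$,
$$
(A+I/t)(\tilde w_t-\bar v)=-\sum_k\pi_ke_k,\qquad (A+I/t)(\bar w-\bar v)=\big(A-G(a,\bar w)\big)b .
$$
The last vector has $A^{-1}$-norm at most $K\|b\|\rho\le K\delta\rho$. Since $(A+I/t)^{-1}\preceq A^{-1}$,
$$
\|\tilde w_t-\bar v\|_{A+I/t}\le K(\delta\rho+\sqrt s/t),\qquad \|\bar w-\bar v\|_{A+I/t}\le K\delta\rho . \tag{16}
$$
Part 1 follows by the triangle inequality.

*Step 4: part 2.* We have $A\sim_{1+K\delta}H$. By (5) and (16), the speed for $q$ satisfies
$$
[\bar v]_A\le[\bar w]_A+\|\bar v-\bar w\|_A\le(1+K\delta)\rho .
$$
Also $\|\bar v\|\le B+1$, by (16) and the smallness of $\delta$. Since $q$ satisfies (3), the second bound in (14) holds for $(v_k)$ as well.

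Let $\xi_k=w_k-v_k$. Then $\xi_0=0$ and $\xi_{k+1}=(I-A)\xi_k-e_k$. By (15) with $m=1$, $\|\xi_k\|_{A^{-1}}\le K\varepsilon t\rho$ for $k\le t$.

For an integer $1\le J\le t/4$, sum the recursion over $t-J\le k<t$:
$$
A\sum_k\xi_k=\xi_{t-J}-\xi_t-\sum_ke_k .
$$
So the average of these $\xi_k$ has $A$-norm at most $K\varepsilon\rho t/J$. By (14), each of them is within $K\rho\sqrt{J/t}$ of $\xi_t$ in that norm.

Take $J=\lceil\varepsilon^{2/3}t\rceil$. Since $1/t\le\varepsilon\rho\le B\varepsilon$, we have $J/t\le K\varepsilon^{2/3}$, which is at most $1/4$ by the smallness of $\varepsilon$. Hence $\|\xi_t\|_A\le K\varepsilon^{1/3}\rho$. With (16), this proves the first inequality of part 2.

Finally, diagonalizing $A$ gives
$$
v_t-\bar v=\psi_t(tA)(I+tA)^{-1}\bar v,\qquad \psi_t(x)=\frac{(1+x)^2}x\Big(\frac1{1+x}-\big(1-\tfrac xt\big)^t\Big). \tag{17}
$$
For $0<x\le t$, we have $0\le e^{-x}-(1-x/t)^t\le x^2e^{-x}/t$. Therefore $0\le\psi_t\le c_\star+3/t$, and
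$$
\|v_t-\bar v\|_A\le(c_\star+3/t)(1+K\delta)\rho .
$$
The second inequality of part 2 follows from the first, together with $A\sim_{1+K\delta}H$ and $1/t\le B\varepsilon$. ∎

**Proof of Corollary 7.** We use the following form of the operator Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017). Let $Z_i$ be independent, identically distributed, centered, self-adjoint operators with $\|Z_i\|\le U$, $\mathbb EZ_i^2\preceq V$ and $\|V\|\le U$. Then, for absolute constants $c_1,c_2>0$ and $n\ge c_1U$,
$$
\Pr\Big[\big\|\tfrac1n\textstyle\sum_iZ_i\big\|>\tfrac12\Big]\le c_1\frac{\operatorname{tr}V}{\|V\|}e^{-c_2n/U}.
$$

Let $\theta_n$ be a large constant times $\ln n/n$, and let $S=\Sigma+\theta_nI$. Take $Z_i=S^{-1/2}(x_i\otimes x_i-\Sigma)S^{-1/2}$, $U=1/\theta_n$ and $V=\Sigma S^{-1}/\theta_n$. For large $n$ we have $\operatorname{tr}V/\|V\|\le2/\theta_n$. So with probability tending to one, $\hat\Sigma=\frac1n\sum_ix_i\otimes x_i$ satisfies
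$$
\hat\Sigma+\theta_nI\sim_2\Sigma+\theta_nI . \tag{18}
$$

Since $B\to\|w^*\|$ in probability, $K$ is bounded with probability tending to one. On bounded sets, $\mathcal E(w)\asymp\|w-w^*\|_\Sigma^2$. So Lemma 3(2) and (18) give $\rho=O_P(r_n)$.

Fix $s$, and let $w^\circ(s)$ be the population regularized solution. By strong convexity and the law of large numbers,
$$
\|\bar w(s)-w^\circ(s)\|\le\eta s\,\|\nabla\mathcal R(w^\circ(s))-\mathbb E\nabla\mathcal R(w^\circ(s))\|\to0
$$
in probability. Thus $\delta^2\to\|w^*\|^2-\|w^\circ(s)\|^2$. This limit tends to zero as $s\to\infty$, because regularized solutions converge to the minimizer of least norm.

Apply Theorem 6(1), letting first $n\to\infty$ and then $s\to\infty$. Since $t_nr_n\to\infty$,
$$
\|\tilde w_{t_n}-\bar w(t_n)\|_{H+I/t_n}=o_P(r_n).
$$
By (18) and $t_n\theta_n=O(1)$, the same holds in $\|\cdot\|_\Sigma$. The population Hessian is at most $\Sigma/\eta$ everywhere, so
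$$
|\mathcal E(\tilde w)-\mathcal E(\bar w)|\le\eta^{-1}\|\tilde w-\bar w\|_\Sigma\big(\|\bar w-w^*\|_\Sigma+\|\tilde w-\bar w\|_\Sigma\big)=o_P(r_n^2).
$$

It remains to check the hypotheses under the source and capacity conditions. Let $\lambda$ be $1/(\eta t_n)$ or twice that, and let $M=\Sigma+\lambda I$. Then
$$
\mathbb E\|\nabla\mathcal R(w^*)\|^2_{M^{-1}}=O(\lambda^{-1/\alpha}/n),\qquad \|\lambda w^*\|^2_{M^{-1}}=O(\lambda^{1+2\zeta}).
$$
So the gradient of the regularized risk at $w^*$ has $M^{-1}$-norm $O_P(r_n)=o_P(\sqrt\lambda)$. By (18), its Hessian is at least a constant times $M$ on the unit ball around $w^*$. With probability tending to one, the minimizer therefore lies in this ball, and $\|\bar w-w^*\|_M=O_P(r_n)$. This gives both the risk bound and convergence in norm. The conditions on $t_n$ and $r_n$ follow from $0<\zeta<1/2$. ∎

## Appendix C: Omitted proofs from Section 4

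The examples use labels $+1$, step size $\eta=1$, and the points
$$
x_1=x_2=(\gamma,0),\qquad x_3=(-\gamma,0),\qquad x_4=(\tfrac12,\tfrac12).
$$
The first three points contribute $\varphi(u)=\frac14\big(2\ell(\gamma u)+\ell(-\gamma u)\big)$ to the risk, where $u$ is the first coordinate. Only $x_4$ affects the second coordinate, which is therefore nondecreasing along gradient descent. The empirical covariance has determinant $3\gamma^2/64$ and trace at most $1$, so $\gamma\|v\|/5\le\|v\|_n\le\|v\|$.

**Proof of Proposition 8.** Let $L$ be large, $\gamma=(\ln2)/L$ and $t=\lceil e^{L/4}\rceil$. Then $\varphi'(L)=0$, and $\varphi''\ge\gamma^2/6$ on $[0,L]$.

For $\tau\in\{t/2,t\}$, let $u_\tau\in[0,L]$ minimize $\varphi(u)+u^2/(2\tau)$. Then $L-u_\tau\le6L/(\gamma^2\tau)$. The full regularized risk is $(1/\tau)$-strongly convex, and its gradient at $(u_\tau,0)$ has norm at most $e^{-u_\tau/2}$. Hence
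$$
\|\bar w(\tau)-(L,0)\|=O(L^3/t).
$$
In particular, $B=L+o(1)$ and $\|\bar w(t)-\bar w(t/2)\|_n=O(L^3/t)$.

The second coordinate of $w_1$ is $1/16$, and $w_0=0$. So $\|w_k-\bar w(t)\|\ge1/17$ for all $k\ge0$. The ratio in the first claim is therefore $\Omega(e^{L/4}/L^4)$.

For the second claim, let $e=(1,0)$. We have $H=h\,ee^\top+M$ with $h=\Omega(L^{-2})$ and $\|M\|=O(e^{-L/2})$. The identity
$$
(1+th)(I+tH)^{-1}e=e-t(I+tH)^{-1}Me
$$
gives $\|(I+tH)^{-1}e\|=O(L^2/t)$. Thus $\rho\le\|b\|=O(L^3/t)$. On the other hand, $\|w_k-\bar w(t)\|_{H+I/t}\ge1/(17\sqrt t)$. The ratio is $\Omega(e^{L/8}/L^3)$, which exceeds $e^{B/9}$ for large $L$. ∎

**Proof of Proposition 9.**

(1) Take $\ell(z)=\frac12\max\{0,1-z\}^2$ and $\gamma=1/8$. Then $\varphi$ is minimized at $8/3$, and $x_4$ has margin $4/3>1$ at $(8/3,0)$. So for large $\tau$ we have $\bar w(\tau)=(u_\tau,0)\to(8/3,0)$. The second coordinate of $w_t$ is at least $1/8$ for all $t\ge1$. The numerator of the ratio is thus bounded below, while the denominator tends to zero.

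(2) Use the logistic loss with $\gamma=1$, keeping only the first three points and the first coordinate. The minimizer is $u^*=\ln2$, and $f''$ is strictly decreasing on $[0,u^*]$. Let $h=f''(u^*)$.

The iterates increase to $u^*$ at a geometric rate. Also $u^*=\sum_kG(w_k,u^*)(u^*-w_k)$, where $G(w_k,u^*)>h$. Therefore
$$
\lim_{t\to\infty}t(u^*-\tilde w_t)=\sum_k(u^*-w_k)<u^*/h=\lim_{t\to\infty}t(u^*-\bar w(t)).
$$
So $|\tilde w_t-\bar w(t)|\asymp1/t\asymp\rho$, whereas $\delta\to0$ for $s=\lfloor t/2\rfloor$.

(3) Fix $x>0$, and take $f(w)=\frac x{2t}(w-t^{-1/4})^2$ and $s=1$. As $t\to\infty$, we have $\delta\le B\le t^{-1/4}$ and $t\rho\asymp t^{1/4}$, so $\varepsilon\to0$. By (17),
$$
\frac{\|w_t-\bar w(t)\|_H}\rho=\psi_t(x)\longrightarrow\frac{1+x}x\big(1-(1+x)e^{-x}\big).
$$
The supremum of this limit over $x$ is $c_\star$. ∎
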